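\documentclass[12pt,letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\re}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\operatorname{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dK}{d_{\rm K}}
\newcommand{\dTV}{d_{\rm TV}}
\newcommand{\dBL}{d_{\rm BL}}
\newcommand{\Lap}{{\sf Lap}}

\begin{document}

\title{Private Versions of Arbitrary Point Estimators\\ under Continuous, Positive Densities on a Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
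Differential privacy is known to have vanishing cost for broad classes of asymptotically normal estimators. We show that no assumption on the estimator is needed when the data distribution can be privately learned with small relative error. In particular, fix $\eps>0$ and $p$. For every sequence of $\re^p$-valued statistics of i.i.d.\ data in $[0,1]^d$, there is an $\eps$-differentially private sequence whose distribution functions are asymptotically the same under every continuous, strictly positive density. All rates of convergence and all limit laws are thus preserved.

On a ball of $s$-H\"older densities bounded away from zero, for any $s>0$, this can be done uniformly, for every statistic, if and only if $\eps\gg(\log n/n)^{s/(2s+d)}$. If $o(n)$ extra records are allowed, the exact threshold for statistics with a fixed number of values is $n^{-s/(2s+d)}$. With the same allowance, the threshold for the Grenander estimator at an interior point, over decreasing Lipschitz densities bounded away from zero, is $n^{-1/3}$. The private estimators come from a minimax argument, and we give no bound on their running time.
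\end{abstract}

\section{Introduction}

Statistical inference rests on sampling distributions. If a differentially private estimator \cite{DMNS06} has the same sampling distribution as a classical one, then it can be used with the same standard errors and critical values. It is natural to ask which estimators have private versions of this kind.

Smith \cite{Smith08} gave a first general answer. In a well-behaved parametric model, the maximum likelihood estimator has an $\eps$-differentially private version with the same normal limit, provided that $\eps\gg n^{-1/6}$. His construction averages bias-corrected estimates over blocks of the data, following \cite{NRS07}. Averages of many independent blocks are approximately normal, so this method is tied to normal limits. Many estimators behave differently. Shape-constrained estimators and mode estimators can converge at the cube-root rate. Estimators computed after model selection can have distributions that do not settle uniformly to any limit.

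In this paper we remove all conditions on the estimator. What we need instead is a condition on the distribution of the data, and for data in a cube a continuous, positive density is enough.

\paragraph{Privacy and Limit Laws}

Smith \cite{Smith11} extended his theorem to asymptotically normal statistics that satisfy bias and moment conditions. Robust statistics gives another route for smooth functionals and M-estimators \cite{DL09,AM21}. For parametric models, there are private synthetic data sets that preserve efficient estimates \cite{AC20}, private tests with relative efficiency one \cite{CPA26}, and private samplers that reproduce the joint law of a Gaussian sample \cite{ZYE26}. These results rely on normal limits or on parametric structure. In cube-root problems, block averaging changes the limit law and can worsen the uniform risk even before noise is added \cite{BDS19}.

A second line of work treats the estimator as a black box \cite{AUZ23,HKMN23,LRSS25,BLMS26}. Its guarantees are error bounds, and they depend on the estimator being stable when records are changed or deleted. Closest to our condition is the work of Canonne et al.\ \cite{CKMSU19} on testing two simple hypotheses. It implies that privacy costs at most a constant factor in sample size when the log-likelihood ratio of one record is at most $\eps$ in absolute value. We know of no earlier theorem that preserves the distribution of an arbitrary statistic over a nonparametric model.

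\paragraph{Our Contribution}

Differential privacy bounds the multiplicative distance $d_\times$ between distributions of \emph{outputs}. Our main result, Theorem~\ref{thm:main}, uses the same distance between distributions of \emph{records}. If the distribution of a record can be privately estimated to within $o(\eps/p)$ in $d_\times$, then every $\re^p$-valued statistic has a private version with asymptotically the same distribution function. For fixed $p$ this applies
\begin{itemize}
\item at every continuous, positive density on $[0,1]^d$, for any fixed $\eps$;
\item uniformly on every model that is totally bounded in $d_\times$, for some $\eps\to0$;
\item uniformly on every compact regular parametric model, whenever $\eps\sqrt n\to\infty$.
\end{itemize}
Thus estimators keep their limit laws, tests keep their level and power, and confidence intervals keep their coverage. Continuity cannot simply be dropped (Remark~\ref{rem:jump}).

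For H\"older balls of densities bounded away from zero we determine how small $\eps$ can be (Theorem~\ref{thm:holder}). At equal sample sizes, the threshold is the classical rate for estimating the density in the supremum norm. For tests and other statistics with a fixed number of values, $o(n)$ extra records lower it to the rate for estimating the density at a point. Section~\ref{sec:gren} uses the second result to find the threshold for the Grenander estimator.

Our private estimators reproduce the distribution of the given statistic, which need not mean its value on the given sample. They depend on the statistic as a whole function, and their existence is proved by duality and compactness.

The proof uses two known ideas. Posterior sampling is private when log-likelihood ratios are bounded \cite{DNMR14,WFS15}, as an instance of the exponential mechanism \cite{MT07}. A comparison of Bayes risks under all priors yields a single simulating procedure, as in Le Cam's randomization criterion \cite{LeCam64}. We combine them by observing that, after a private localization, one can afford \emph{many} posterior draws, and that many draws solve any low-dimensional Bayes problem. To remove the logarithm we also use the average-case stability of subsampling \cite{SBW24}, which we upgrade to stability against an arbitrary replacement record.

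\section{Definitions}

Records lie in a countably generated measurable space $D$ with a reference probability measure $\nu$. A \emph{model} $\cP$ is a set of distributions with densities with respect to $\nu$. The data $X=(X_1,\dots,X_n)$ are i.i.d.\ from some $P\in\cP$, and $x$ denotes a fixed data set. A \emph{statistic} is any measurable, possibly randomized, function of the data. The letters $c,C$ denote positive constants that may change from line to line.

\paragraph{Differential Privacy}

The multiplicative distance between two distributions is $d_\times(P,Q)=\sup_S|\ln(P(S)/Q(S))|$, with $0/0=1$. If $d_\times(P,Q)\le r$, then $dP/dQ$ has a version that lies in $[e^{-r},e^r]$ everywhere. Two data sets are \emph{neighbors} if they differ in one record.

\begin{definition}[\cite{DMNS06}]
A statistic $M$ is \emph{$\eps$-differentially private}, or $\eps$-private, if the laws of $M(x)$ and $M(x')$ are within multiplicative distance $\eps$ for all neighbors $x,x'$.
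\end{definition}

We use the following standard facts. Privacy parameters add under adaptive composition and are preserved by post-processing. Data sets that differ in $k$ records give output laws within multiplicative distance $k\eps$. If a real function changes by at most $\Delta$ between neighbors, then adding Laplace noise $\Lap(b)$ of scale $b$ makes it $(\Delta/b)$-private.

\paragraph{Comparing Estimators}

For random vectors in $\re^p$, the Kolmogorov distance is
$$\dK(U,V)=\sup_{t\in\re^p}|\Pr(U\le t)-\Pr(V\le t)|,$$
where inequalities are coordinatewise. It does not change under a common translation or positive scaling. So if $\dK(T_n^*,T_n)\to0$ and $a_n(T_n-\theta_n)$ has a limit law, then $a_n(T^*_n-\theta_n)$ has the same limit law. Here $a_n>0$ and $\theta_n$ may be unknown and may depend on $P$. We write $\dTV$ for total variation distance, and $\dBL(U,V)$ for the supremum of $|\E\varphi(U)-\E\varphi(V)|$ over $1$-Lipschitz $\varphi$ with values in $[0,1]$.

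We also use the uniform law of large numbers \cite[Section 8.3]{Ver18}: for a class of events of VC dimension at most $p$, the expected largest difference between probability and empirical frequency in $L$ i.i.d.\ draws is at most $C\sqrt{p/L}$.

\paragraph{Smooth Densities}

Fix $s>0$ and $B>1$, and let $\ell=\lceil s\rceil-1$. The H\"older norm of a function on $[0,1]^d$ is the maximum of the supremum norms of its derivatives of order at most $\ell$ and the $(s-\ell)$-H\"older constants of those of order $\ell$. Let $\cH$ be the convex set of densities $f\ge1/B$ of H\"older norm at most $B$. When $1/h$ is an integer, the \emph{$h$-grid} is the partition of $[0,1]^d$ into cubes of side $h$.

\section{A Private Version of Any Estimator}

A \emph{pilot} is a statistic with countably many possible values, each of which is a distribution on $D$.

\begin{theorem}\label{thm:main}
Let $\cP$ be a model whose densities are uniformly integrable (for example, uniformly bounded), and let $G$ be an $\eps$-private pilot on $n$ records. For every $\re^p$-valued statistic $T$ on $n$ records, there is a $4\eps$-private statistic $T^*$ on $n$ records such that, for every $P\in\cP$,
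$$\dK\big(T^*(X),T(X)\big)\ \le\ C\,\E_P\min\Big\{1,\Big(\frac{p\; d_\times(G(X),P)}{\eps}\Big)^{1/3}\Big\}+\frac1n\,.$$
The constant $C$ is absolute.
\end{theorem}

Call a parametric model $\{f_\theta:\theta\in\Theta\}$ \emph{compact regular} if $\Theta$ is a compact subset of an open set in a Euclidean space on which $\theta\mapsto\sqrt{f_\theta}\in L^2(\nu)$ is one-to-one and continuously differentiable, with nonsingular Fisher information.

\begin{corollary}\label{cor:main}
Fix $p$, and let $T_n$ be any $\re^p$-valued statistics on $n$ records. In each case below there are $\eps_n$-private statistics $T_n^*$ on $n$ records with $\dK(T_n^*,T_n)\to0$.
\begin{enumerate}
\item[(i)] $D=[0,1]^d$ and $\eps_n=\eps>0$ is any constant. Convergence holds at every continuous, strictly positive density.
\item[(ii)] $\cP$ is totally bounded in $d_\times$ and $\eps_n\to0$ slowly enough. Convergence is uniform on $\cP$.
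\item[(iii)] $\cP$ is compact regular and $\eps_n\sqrt n\to\infty$. Convergence is uniform on $\cP$.
\end{enumerate}
\end{corollary}

Suppose for now that $T$ takes values in a finite set $A\subset\re^p$. Let $\cS$ consist of the orthants $\{a:a\le t\}$ and their complements. Since $\cS$ is closed under complements, it suffices to make $T^*$ land in each $S\in\cS$ almost as often as $T$ does.

We first do this on average. A \emph{hypothesis} is a pair $\omega=(P,S)\in\cP\times\cS$, and a \emph{prior} is a finitely supported distribution $\pi$ on hypotheses. Nature draws $\omega\sim\pi$ and $X\sim P^n$, and we try to output a point of $S$. Algorithm~\ref{alg} lets posterior draws vote on the output. Hypotheses closer to the pilot are cheaper to sample, so it draws more of them. The integer $J$ will be chosen later.

\begin{algorithm}[h]
\caption{Posterior voting, on input $x\in D^n$, for a prior $\pi$}\label{alg}
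\begin{algorithmic}[1]
\STATE Compute $g=G(x)$. Let $r_j=\eps\,8^{-j}/(6p)$.
\STATE Put each $\omega=(P,S)$ in the support of $\pi$ into the class $\Omega_j$, where $j$ is the largest index in $\{1,\dots,J\}$ with $d_\times(g,P)\le r_j$. If there is none, put it into $\Omega_0$.
\FOR{each $j\ge1$ with $\Omega_j$ nonempty}
\STATE For $\omega\in\Omega_j$, let $W(\omega)=\pi(\omega)\prod_{i}\frac{dP}{dg}(x_i)$, using a fixed version of $dP/dg$ with values in $[e^{-r_j},e^{r_j}]$. Let $W_j=\sum_{\omega\in\Omega_j}W(\omega)$.
\STATE Let $\hat W_j=W_je^{Z_j}$, where $Z_j\sim\Lap(4^{-j})$.
\STATE Draw $p4^j$ hypotheses independently from $\Omega_j$ with probabilities $W(\omega)/W_j$. Let $\hat q_j(a)$ be the fraction of them whose set $S$ contains $a$.
\ENDFOR
\STATE Output the first $\hat a\in A$ that maximizes $\sum_{j\ge1}\hat W_j\,\hat q_j(a)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:priv}
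For every prior, Algorithm~\ref{alg} is $2\eps$-private.
\end{lemma}

\begin{proof}
The pilot costs $\eps$. Fix its value $g$, which determines the classes. Changing one record changes $\ln W(\omega)$ for $\omega\in\Omega_j$, and hence $\ln W_j$, by at most $2r_j$. So $\hat W_j$ costs $2r_j4^j$, and each draw from $\Omega_j$ costs $4r_j$. The total for class $j$ is at most $6p\,r_j4^j=\eps2^{-j}$. These costs sum to at most $\eps$.
\end{proof}

Write $\psi(t)=\min\{1,(pt/\eps)^{1/3}\}$.

\begin{lemma}\label{lem:bayes}
For every prior $\pi$, when $(P,S)\sim\pi$ and $X\sim P^n$,
$$\Pr(T(X)\in S)-\Pr(\hat a\in S)\ \le\ C\,\E\psi\big(d_\times(G(X),P)\big)+C2^{-J}.$$
\end{lemma}

\begin{proof}
Condition on $X=x$ and $G(X)=g$. Let $q(a)$ be the posterior probability that $a\in S$, and $w_j$ the posterior probability of $\Omega_j$. The conditional success probability of $T$ is at most $\max_aq(a)$, and that of the algorithm is $\E q(\hat a)$.

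Given $X$, the pilot is independent of $\omega$. By Bayes' rule, the posterior probability of each $\omega\notin\Omega_0$ is therefore $\kappa W(\omega)$, for a common factor $\kappa=\kappa(x,g)\ge0$. Thus $w_j=\kappa W_j$ for $j\geq 1$, and $\hat a$ maximizes $\tilde q=\sum_{j\ge1}w_je^{Z_j}\hat q_j$. With $q_j=\E\hat q_j$, we also have $0\le q-\sum_{j\ge1}w_jq_j\le w_0$. Hence
$$\max_aq(a)-q(\hat a)\le2\|q-\tilde q\|_\infty\le2w_0+2\sum_{j\ge1}w_j\Big(|e^{Z_j}-1|+\|\hat q_j-q_j\|_\infty\Big).$$

The events $\{\omega:a\in S\}$, indexed by $a$, have VC dimension at most $p$. Indeed, the condition $a\le t$ says that $t$ lies in an orthant, orthants have VC dimension $p$, and reversing the answer on a fixed set of hypotheses does not affect shattering. So $\E\|\hat q_j-q_j\|_\infty\le C2^{-j}$. Also $\E|e^{Z_j}-1|\le2\cdot4^{-j}$. The conditional loss is therefore at most $C\sum_{j\ge0}w_j2^{-j}$.

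If $\omega\in\Omega_j$ and $j<J$, then $d_\times(g,P)>r_{j+1}$, which gives $2^{-j}\le4\psi(d_\times(g,P))$. Averaging over $(x,g)$ completes the proof.
\end{proof}

The next lemma removes the prior. It will also be used in Section~\ref{sec:holder}.

\begin{lemma}\label{lem:minimax}
Let $A$ be finite. Consider any collection of pairs $(P,S)$ with $P\ll\nu$ and $S\subseteq A$, each with a real target $b(P,S)$. Suppose that for every finitely supported prior on these pairs, some $\eps$-private $M$ on $N$ records, with values in $A$, has $\Pr(M(X)\in S)\ge\E\, b(P,S)$. Then a single $2\eps$-private $M$ has $\Pr_P(M(X)\in S)\ge b(P,S)$ for all pairs.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of families $(M_a)_{a\in A}$ of nonnegative functions in $L^\infty(\nu^N)$ that sum to one and satisfy, for all $a$ and $i$,
$$M_a(x)\le e^\eps M_a(x_1,\dots,x_{i-1},y,x_{i+1},\dots,x_N)\qquad\text{for $\nu^{N+1}$-almost all }(x,y).$$
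This set is convex and weak-$*$ compact, and it contains the output probabilities of every $\eps$-private statistic. Each slack $\sum_{a\in S}\int M_a\,dP^N-b(P,S)$ is a continuous affine function on $\mathcal K$.

For finitely many pairs, the possible vectors of slacks form a compact convex set. If this set missed the nonnegative orthant, a separating hyperplane would give a prior under which every element of $\mathcal K$ has negative average slack. This contradicts the assumption. By compactness, one $M\in\mathcal K$ makes all the slacks nonnegative.

It remains to make privacy hold everywhere. Take an increasing sequence of finite partitions that generates the $\sigma$-field of $D$. The points whose cells all have positive measure form a set $D_0$ of full measure. For $x\in D_0^N$, let $M_a^k(x)$ be the average of $M_a$ over the product of the level-$k$ cells containing $x$. These averages satisfy the privacy inequality for all neighbors in $D_0^N$, and so does $\bar M_a=\limsup_kM^k_a$. By martingale convergence $\bar M_a=M_a$ almost everywhere, and $\sum_a\bar M_a\ge1$ on $D_0^N$. Replace any record outside $D_0$ by a fixed point of $D_0$, and output $a$ with probability proportional to $\bar M_a$. Normalization at most doubles the privacy parameter.
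\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first reduce to a finite range. Given $\gamma>0$, choose finitely many cut points for each coordinate of $T$, so that under $\nu^n$ that coordinate falls in each of the remaining open intervals with probability at most $\gamma$. Collapse each open interval to one of its points. An event $\{T\le t\}$ then changes on a set of probability at most $p\gamma$ under $\nu^n$. The densities of the $P^n$ are uniformly integrable, so for small $\gamma$ this moves $T$ by at most $1/(2n)$ in $\dK$, for all $P\in\cP$.

Choose $J$ so that the last term in Lemma~\ref{lem:bayes} is at most $1/(2n)$. By Lemmas~\ref{lem:priv} and~\ref{lem:bayes}, we may apply Lemma~\ref{lem:minimax} with privacy parameter $2\eps$ and targets
$$b(P,S)=\Pr\nolimits_P(T\in S)-C\,\E_P\psi\big(d_\times(G(X),P)\big)-\tfrac1{2n}\,.$$
Using the conclusion for each orthant and its complement proves the theorem.
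\end{proof}

Parametric models with unbounded scores, such as the normal location model, need a small extension.

\begin{lemma}\label{lem:surrogate}
For each $P\in\cP$ and each value $g$ of the pilot, choose $P_g\ll\nu$, with $P_g=P$ for all but finitely many $g$. Theorem~\ref{thm:main} remains true with $d_\times(G(X),P_{G(X)})$ in place of $d_\times(G(X),P)$, if $C\sum_g\dTV(P^n,P_g^n)$ is added to the bound.
\end{lemma}

\begin{proof}
Run Algorithm~\ref{alg} with $P_g$ in place of $P$. This does not affect privacy. Let $\mu$ be the joint law of $(\omega,X,G(X))$, and let $\mu'$ be the finite measure $\pi(\omega)P_g^n(dx)\Pr(G(x)=g)$. The total mass of $|\mu-\mu'|$ is at most $2\E_\pi\sum_g\dTV(P^n,P_g^n)$. The proof of Lemma~\ref{lem:bayes} uses only the conditional law of $\omega$ given $(x,g)$, so it applies under $\mu'$. All its integrands are bounded, so passing back to $\mu$ costs at most a constant times that mass. The rest of the proof is unchanged.
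\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
In each case we give a pilot with budget $\eps_n/4$.

(i) Use a perturbed histogram \cite{WZ10} with about $\sqrt n$ cubes. Add Laplace noise to the counts, round each to the nearest positive integer, and normalize. If $f$ is continuous and positive, all expected counts are of order $\sqrt n$. By Chernoff's bound and uniform continuity, $d_\times(G(X),f)\to0$ in probability. Apply the theorem to the model of all densities bounded by $n$, which contains $f$ for large $n$.

(ii) The densities are uniformly bounded with respect to the average of a finite $1$-net. Fix $r>0$ and a finite $r$-net. For each pair of net points more than $5r$ apart, fix a set $U$ that witnesses this. Estimate the probabilities of these finitely many sets with Laplace noise. Output a net point $g$ for which every estimate lies within $\gamma$ of the interval $[e^{-r}g(U),e^rg(U)]$, or an arbitrary net point if there is none. For small $\gamma$, any two points that pass this test are within $5r$ of each other. The net point nearest to $P$ passes with probability tending to one, uniformly in $P$, when the budget is at least $n^{-1/2}$. Letting $r\to0$ slowly gives $d_\times(G(X),P)\to0$ in probability, uniformly in $P$. Now let $\eps_n\to0$ more slowly still.

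(iii) The densities form a compact subset of $L^1(\nu)$, so they are uniformly integrable. The derivative of $\sqrt{f_\theta}$ vanishes where $f_\theta=0$, since $\sqrt{f_\theta}\geq 0$ on an open set of parameters. The partial derivatives of $f_\theta$ are therefore linearly independent in $L^1(\nu)$. So near each $\theta$, the means of finitely many bounded functions give bi-Lipschitz coordinates. Any two distinct parameters are separated by the probability of some event. By compactness there is a bounded vector-valued $\varphi$ with $|\E_\theta\varphi-\E_{\theta'}\varphi|\ge c|\theta-\theta'|$ on $\Theta$.

Release the sample mean of $\varphi$ with Laplace noise, and take the best fitting $\hat\theta$ in a maximal $n^{-1/2}$-separated subset of $\Theta$. Then $\sqrt n(\hat\theta-\theta)$ is uniformly tight. The pilot is $f_{\hat\theta}$.

Choose $r\to0$ with $n^{-1/2}\ll r\ll\eps_n$, and fix $K$. For $P=f_\theta$, boundedly many pilot values $g=f_{\theta'}$ have $|\theta'-\theta|\le K/\sqrt n$. For these, define $P_g$ by clipping $\sqrt{f_\theta}$ to $[e^{-r/4}\sqrt g,e^{r/4}\sqrt g]$, squaring and normalizing. Then $d_\times(g,P_g)\le r$. The clipping error, multiplied by $\sqrt n$, is at most
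$$\big(|u_n|-c\,r\sqrt n\sqrt g\,\big)_+,\qquad u_n=\sqrt n\,(\sqrt{f_\theta}-\sqrt g\,).$$
Any sequence of such pairs has a subsequence along which $\theta\to\theta_0$ and $u_n$ converges in $L^2$ to a function that vanishes where $f_{\theta_0}=0$. Since $r\sqrt n\to\infty$, the displayed error tends to zero in $L^2$. So the Hellinger distance from $P$ to $P_g$ is $o(n^{-1/2})$, and $\dTV(P^n,P_g^n)\to0$ uniformly. Apply Lemma~\ref{lem:surrogate} and let $K\to\infty$ slowly.
\end{proof}

\begin{remark}\label{rem:jump}
Part (i) fails for densities with jumps. Let $f_\theta=\frac12+1_{[\theta,\theta+1/2]}$ on $[0,1]$, with $\theta\in[\frac18,\frac38]$. There are an estimator $T_n$ and a constant $t$ with $\Pr_\theta(n|T_n-\theta|<t)\ge0.9$ for all $\theta$ and large $n$ \cite[Chapter V]{IH81}. Suppose that $\dK(T_n^*,T_n)\to0$ at every $\theta$. Then the set of $\theta$ with $\Pr_\theta(n|T^*_n-\theta|<t)\ge0.8$ has asymptotically full measure, so it eventually contains two points $2t/n$ apart. Their output laws differ by at least $0.6$ in total variation. But their samples can be coupled to differ in $2t$ records on average, so $\eps$-privacy bounds this distance by $2t\eps$. This is a contradiction for small $\eps$.
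\end{remark}

\section{Sharp Thresholds for Smooth Densities}\label{sec:holder}

In this section constants may depend on $s$, $d$ and $B$. Let
$$\rho_n=n^{-s/(2s+d)},\qquad\bar\rho_n=(\log n/n)^{s/(2s+d)}.$$

\begin{theorem}\label{thm:holder}
Fix $p\ge1$ and a finite set $A$ with at least two elements. Let $0<\eps_n\le1$.
\begin{enumerate}
\item[(a)] The following holds if and only if $\eps_n/\bar\rho_n\to\infty$. For all $\re^p$-valued statistics $T_n$ on $n$ records, there are $\eps_n$-private $T_n^*$ on $n$ records with $\sup_{f\in\cH}\dK(T_n^*,T_n)\to0$.
\item[(b)] The following holds if and only if $\eps_n/\rho_n\to\infty$. For all $A$-valued statistics $T_n$ on $n$ records, there are $\eps_n$-private $T_n^*$ on $(1+o(1))n$ records with $\sup_{f\in\cH}\dTV(T_n^*,T_n)\to0$.
\end{enumerate}
\end{theorem}

\paragraph{Equal Sample Sizes}

For the positive half of (a), we only need a good pilot.

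\begin{proof}[Proof of sufficiency in (a)]
Take $h\asymp\bar\rho_n^{1/s}$, so that $nh^d\asymp\bar\rho_n^{-2}\log n$. Suppose that $\eps\ge\bar\rho_n$. The perturbed histogram estimates all averages of $f$ over cubes of the $h$-grid, with expected maximum error at most
$$C\sqrt{\frac{\log n}{nh^d}}+\frac{C\log n}{nh^d\eps}\le C\bar\rho_n.$$
Let $G$ be the member of a finite supremum-norm $\bar\rho_n$-net of $\cH$ whose averages fit best in maximum error.

A polynomial of degree at most $\ell$ is determined by its averages over a block of $(\ell+1)^d$ adjacent cubes. By Taylor's theorem and equivalence of norms, $\|G-f\|_\infty$ is therefore at most a constant times the sum of $h^s$ and the largest difference of their averages. Since $f,G\ge1/B$, we get $\E d_\times(G,f)\le C\bar\rho_n$. Theorem~\ref{thm:main} now gives
$\sup_{f\in\cH}\dK(T_n^*,T_n)\le C(p\,\bar\rho_n/\eps)^{1/3}$.
\end{proof}

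\paragraph{Removing the Logarithm}

For (b) we use no pilot. Instead we discard a small random part of the data. This makes the influence of the existing records small on average \cite{SBW24}. For a rule based on posterior draws, the influence of a record is also a smooth function of its position. Together, these facts bound the influence of any record.

Let $I$ be a random set of indices that omits each index independently with probability $\eta\le1/3$. Write $x_I$ for the retained records and $z+y$ for the list $z$ with $y$ appended.

\begin{lemma}\label{lem:smooth}
Let $\varphi$ be a symmetric $[0,1]$-valued function of finite lists of records. Suppose that $y\mapsto\varphi(z+y)$ has H\"older norm at most $K$ for every list $z$, where $K\ge1$. Let $h$ be small enough, and let $x,x'$ be neighbors whose common records include at least $k\ge1$ points in each cube of the $h$-grid. Then
$$|\E\varphi(x_I)-\E\varphi(x'_I)|\le CK\big(h^s+(\eta k)^{-1/2}\big).$$
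\end{lemma}

\begin{proof}
Let $z$ be the list of common records, and put $\Delta_I(y)=\varphi(z_I+y)-\varphi(z_I)$. If $x$ consists of $z$ and $y$, then $\E\varphi(x_I)=\E\varphi(z_I)+(1-\eta)\E\Delta_I(y)$. So it suffices to bound $|\E\Delta_I(y)|$ for each $y$.

Take a block of $R^d$ grid cubes containing $y$, and select one point of $z$ in each. A polynomial $\Pi$ of degree at most $\ell$ has gradient at most $C\sup|\Pi|/(Rh)$ on the block, where the supremum is over the block. If $R$ is a large constant, $\sup|\Pi|$ is thus at most twice the maximum over the selected points. By duality, $\Pi(y)$ is a fixed linear combination of the values at these points, with coefficients of total absolute value at most $2$. Averaging over $k$ disjoint selections gives weights $\lambda_i$, supported on points within $Ch$ of $y$, with
$$\sum_i\lambda_i\Pi(z_i)=\Pi(y)\ \text{ for all such }\Pi,\qquad\sum_i|\lambda_i|\le2,\qquad\sum_i\lambda_i^2\le4/k.$$

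Let $\xi_i=1\{i\notin I\}/\eta$. These variables are independent, with mean $1$ and variance at most $1/\eta$. Expand $\Delta_I$ at $y$ to degree $\ell$. Its Taylor coefficients $b_\beta$ are at most $CK$ in absolute value, whatever $I$ is, and
$$\sum_i\lambda_i\xi_i\Delta_I(z_i)-\Delta_I(y)=\sum_{|\beta|\le\ell}b_\beta\sum_i\lambda_i(\xi_i-1)(z_i-y)^\beta+O\Big(Kh^s\sum_i|\lambda_i|\xi_i\Big).$$
The right side has expected absolute value at most $CK((\eta k)^{-1/2}+h^s)$. Finally, $\E[\xi_i\Delta_I(z_i)]=\E[\varphi(z_I)\mid i\in I]-\E[\varphi(z_I)\mid i\notin I]$. By the Cauchy--Schwarz inequality,
$$\Big|\E\sum_i\lambda_i\xi_i\Delta_I(z_i)\Big|=\frac{\big|\operatorname{Cov}\big(\varphi(z_I),\sum_i\lambda_i1\{i\in I\}\big)\big|}{\eta(1-\eta)}\le\frac C{\sqrt{\eta k}}\,.$$
Combining the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of sufficiency in (b)]
Fix $\eta\le1/3$, and put $N=\lceil(1+3\eta)n\rceil$ and $L=\lceil|A|/\eta^2\rceil$. Take a prior on pairs $(f,S)$ with $f\in\cH$ and $S\subseteq A$. On a list $z$, consider the rule that draws $L$ pairs from the posterior and outputs an element of $A$ lying in the largest number of their sets. Its success probability is within $\sqrt{|A|/L}\le\eta$ of the Bayes optimum, by summing the variances of the $|A|$ vote fractions. Apply it to $X_I$, where $X$ has $N$ records. Since $|I|\ge n$ with probability tending to one, it succeeds with probability at least $\Pr(T_n\in S)-\eta-o(1)$.

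Let $\varphi_a(z)$ be the probability that the rule outputs $a$, and let $\bar f_z\in\cH$ be the posterior mean density. By Bayes' rule,
$$\varphi_a(z+y)=\E\Big[1\{\text{the $L$ draws elect }a\}\prod_{l=1}^L\frac{f_l(y)}{\bar f_z(y)}\Big],$$
where the draws $(f_l,S_l)$ come from the posterior given $z$. Each product has H\"older norm at most a constant $K_L$, because $\bar f_z\ge1/B$. So Lemma~\ref{lem:smooth} applies to $\varphi_a$, uniformly over priors.

Take $h\asymp n^{-1/(2s+d)}$ and $k=\lfloor Nh^d/(4B)\rfloor$, so that $h^s\asymp k^{-1/2}\asymp\rho_n$. Let $m(x)$ be the smallest count in a grid cube, and let $\chi(x)$ be $(m(x)-k-1)/k$ clipped to $[0,1]$. Output $a$ with probability
$$M_a(x)=\frac\eta{|A|}+(1-\eta)\Big(\chi(x)\,\E\varphi_a(x_I)+\frac{1-\chi(x)}{|A|}\Big).$$
Between neighbors, $\chi$ changes by at most $1/k$. If it is positive on either of them, Lemma~\ref{lem:smooth} applies. So $M_a$ changes by $O(\rho_n)$. As $M_a\ge\eta/|A|$, the algorithm is $C'\rho_n$-private, where $C'$ depends on $\eta$ and $|A|$ but not on $n$ or the prior.

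By Chernoff's bound, $\chi(X)=1$ with probability tending to one, uniformly on $\cH$. The success probability is thus at least $\Pr(T_n\in S)-2\eta-o(1)$, uniformly over priors. Lemma~\ref{lem:minimax} gives a $2C'\rho_n$-private $T_n^*$ with $\sup_f\dTV(T_n^*,T_n)\le2\eta+o(1)$. Since $\eps_n/\rho_n\to\infty$, we can let $\eta\to0$ slowly.
\end{proof}

\paragraph{Lower Bounds}

Both lower bounds come from guessing the parity of the signs of $m$ bumps. With many bumps, the best guess depends on the few whose signs are still in doubt, and a small number of records can reverse it.

Fix a smooth $\beta$ with values in $[-1,1]$ and support in $(0,1)^d$. Choose it to be odd under reflection of the first coordinate about $1/2$, and equal to $1$ on a set of positive measure. Let $\beta_1,\dots,\beta_m$ be copies of $\beta$, dilated to fit $m$ cubes of the $h$-grid. For a small constant $c_0$ and $\alpha=c_0h^s$, all the densities
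$$f_\tau=1+\alpha\sum_{j=1}^m\tau_j\beta_j,\qquad\tau\in\{\pm1\}^m,$$
belong to $\cH$. Draw $\tau$ uniformly and $X\sim f_\tau^n$. Put $v=nh^d\alpha^2$.

\begin{lemma}\label{lem:parity}
Fix $v_0>0$. Suppose that $v_0\le v\le\log n$ and that $n$ is large. There is a number $q\in[e^{-Cv}/\sqrt v,\,1/\sqrt v]$, not depending on $m$, with the following property. If $m\le h^{-d}$ and $(m-1)q\le c_1$, then every $\eps$-private guess of $\prod_j\tau_j$ has error probability exceeding the Bayes error by at least $c\,mq\,e^{-\eps/\alpha}$. The constants $c,c_1\in(0,1)$ may depend on $v_0$.
\end{lemma}

\begin{proof}
A record in cube $j$ with $\beta_j(X_i)\ne0$ is determined by its position up to reflection and the sign $\sigma_i$ of $\beta_j(X_i)$. Let $\cU$ denote all the data except these signs. Its law does not depend on $\tau$. Put $b_i=|\beta_j(X_i)|$, and define
$$\Lambda_j=\sum_i\sigma_i\operatorname{artanh}(\alpha b_i),\qquad Z_j=\prod_i\sqrt{1-\alpha^2b_i^2}\,,$$
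where $i$ ranges over these records in cube $j$. Given $\cU$ and $\tau$, the signs in cube $j$ have density $Z_je^{\tau_j\Lambda_j}$ with respect to the uniform distribution $Q$ on sign patterns. Given $\cU$ alone, the cubes are therefore independent, with densities $Z_j\cosh\Lambda_j$. The posterior mean of the parity is $\prod_j\tanh\Lambda_j$. If $\delta(x)$ is the probability that the private guess differs from the Bayes guess, then the excess error is
\begin{equation}\label{eq:excess}
\E\Big[\delta(X)\prod_j|\tanh\Lambda_j|\Big].
\end{equation}

Let $Z=\exp(\E\ln Z_1)\in[e^{-Cv},1]$ and $q=Z/\sqrt v$. Let $n_j$ count the records in cube $j$ with $b_i=1$. Note that $\alpha$ is polynomially small and $nh^d$ is polynomially large in $n$. By Bernstein's inequality, with probability tending to one, every cube has at most $Cnh^d$ records, has $n_j\ge cnh^d$, and satisfies
$$|\ln Z_j-\ln Z|\le C\big(\alpha\sqrt{v\log n}+\alpha^2\log n\big)=o(1).$$
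Condition on such a $\cU$. Then $\alpha\sqrt{n_j}\asymp\sqrt v$. Write $\Lambda_j=\Gamma_j+(2K_j-n_j)\operatorname{artanh}\alpha$, where $K_j$ counts the plus signs among those $n_j$ records and $\Gamma_j$ comes from the others. Under $Q$, the count $K_j$ is binomial and independent of $\Gamma_j$, and its atoms are at most $C/\sqrt{n_j}$. So
$$\E\big[1-|\tanh\Lambda_j|\big]=Z_j\E_Qe^{-|\Lambda_j|}\le\frac{CZ}{\alpha\sqrt{n_j}}\le Cq.$$
If $c_1$ is small, Markov's inequality shows that $F_j=\{\prod_{l\ne j}|\tanh\Lambda_l|\ge0.9\}$ has probability at least $1/2$.

Fix signs outside cube $j$ for which $F_j$ holds. By Chebyshev's inequality, $|\Gamma_j|\le C\sqrt v$ with $Q$-probability at least $1/2$. Fix signs giving such a $\Gamma_j$. At least $c/\alpha$ values of $K_j$ put $\Lambda_j$ in $[\frac12,1]$, and at least $c/\alpha$ put it in $[-1,-\frac12]$. All these values are within $C\sqrt{n_j}$ of $n_j/2$, so each has $Q$-probability at least $c/\sqrt{n_j}$.

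Pair values of the first kind with values of the second. Paired values differ by at most $1/\alpha$, so uniform sign patterns with these counts can be coupled to differ in at most $1/\alpha$ records. The resulting data sets $x,x'$ have opposite Bayes guesses. Privacy gives $\delta(x')\ge e^{-\eps/\alpha}(1-\delta(x))$, and hence $\delta(x)+\delta(x')\ge e^{-\eps/\alpha}$. Sum over the pairs and use $Z_j\cosh\Lambda_j\ge Z/2$. For the event $F_j'=F_j\cap\{\frac12\le|\Lambda_j|\le1\}$, this gives
$$\E\big[\delta(X)1_{F'_j}\big]\ge\frac{cZ}{\alpha\sqrt{n_j}}\,e^{-\eps/\alpha}\ge c\,q\,e^{-\eps/\alpha}.$$
The events $F'_j$ are disjoint, because $\tanh1<0.9$. On each of them the product in \eqref{eq:excess} is at least $0.4$. Summing over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:holder}]
(a) Choose $h$ so that $v\sim c_2\log n$. Then $\alpha\asymp\bar\rho_n$ and $q\to0$. If $c_2$ is small, $q\ge h^d$, so we can take $m=\lfloor c_1/q\rfloor$. Let $T_n$ be the Bayes guess, padded with zeros if $p>1$. The sign of the first coordinate of $T_n^*$ is a private guess, and its excess error is at most $\sup_f\dK(T_n^*,T_n)$. By the lemma, this supremum is at least $c\,e^{-C\eps_n/\bar\rho_n}$.

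(b) Take $m=1$ and $h\asymp n^{-1/(2s+d)}$, so that $\alpha\asymp\rho_n$ and $v\asymp q\asymp1$. Let $T_n$ be the Bayes guess from $n$ records, and suppose that $T_n^*$ uses $N=(1+o(1))n$ records. The Bayes errors for $n$ and $N$ records differ by at most $\dTV(f_{+1}^{|N-n|},f_{-1}^{|N-n|})\le C\sqrt{|N-n|h^d\alpha^2}=o(1)$. The lemma, applied with $N$ records, gives $\sup_f\dTV(T_n^*,T_n)\ge c\,e^{-C\eps_n/\rho_n}-o(1)$.
\end{proof}

\section{A Private Grenander Estimator}\label{sec:gren}

Theorem~\ref{thm:holder}(b) extends to a real-valued estimator, in the distance $\dBL$, once some private estimator attains the same \emph{rate}. We carry this out for the standard cube-root example.

Let $\mathcal M$ be the set of nonincreasing densities in $\cH$, with $s=d=1$, and fix $x_0\in(0,1)$. The Grenander estimator $\hat f_n$ is the maximum likelihood estimator over nonincreasing densities. It is the left derivative of the least concave majorant of the empirical distribution function. Let $T_n=n^{1/3}\hat f_n(x_0)$ and $\theta_n(f)=n^{1/3}f(x_0)$. If $f$ has a continuous, negative derivative near $x_0$, then $T_n-\theta_n(f)$ converges in law to a multiple of Chernoff's distribution \cite{PR69}.

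\begin{theorem}\label{thm:gren}
Let $0<\eps_n\le1$. There are $\eps_n$-private statistics $T_n^*$ on $(1+o(1))n$ records with $\sup_{f\in\mathcal M}\dBL(T_n^*,T_n)\to0$ if and only if $\eps_nn^{1/3}\to\infty$.
\end{theorem}

\begin{proof}
We first recall a standard tail bound. For each fixed $t>0$ and all large $n$,
\begin{equation}\label{eq:tail}
\sup_{f\in\mathcal M}\Pr\nolimits_f\big(|T_n-\theta_n(f)|>t\big)\le2e^{-ct^3}.
\end{equation}
To see this, let $P_n$ be the empirical measure, and put $\delta=tn^{-1/3}/(3B)$ and $u=x_0-\delta$. Then
$$\hat f_n(x_0)\le\sup_{y\ge x_0}\frac{P_n(u,y]}{y-u}\le\big(f(x_0)+B\delta\big)\sup_{y\ge x_0}\frac{P_n(u,y]}{P(u,y]}\,.$$
The last ratio is a martingale as $y$ decreases. By Doob's inequality and Chernoff's bound, its supremum exceeds $1+\delta$ with probability at most $\exp(-n\delta^3/(3B))$. The lower tail follows in the same way, with the right endpoint fixed at $x_0+\delta$.

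Suppose that $\eps_nn^{1/3}\to\infty$. Count how many of the first $n$ records lie in $[x_0,x_0+n^{-1/3}]$, add $\Lap(2/\eps_n)$, and divide by $n^{1/3}$. The result $V_n$ is $(\eps_n/2)$-private, and $V_n-\theta_n(f)$ is uniformly tight.

Fix an integer $R$. Round $T_n$ to a multiple of $1/R$ and reduce it modulo $R$. This statistic has $R^2$ values, so Theorem~\ref{thm:holder}(b) gives an $(\eps_n/2)$-private version of it. Let $T_n^*$ be the representative of the private residue that is nearest to $V_n$. For each $f$ we can couple the private residue with that of $T_n$ so that they agree with probability $1-o(1)$, uniformly in $f$. If they agree, and $T_n$ and $V_n$ are both within $R/8$ of $\theta_n(f)$, then $|T_n^*-T_n|\le1/R$ for large $R$. By \eqref{eq:tail}, letting $R\to\infty$ slowly proves sufficiency.

Conversely, suppose that such $T_n^*$ exist and that $\eps_nn^{1/3}\le K$ along a subsequence. Fix a $1$-Lipschitz function $\zeta$ supported in $[-1,1]$, with integral zero and $\zeta(0)>0$. For a small constant $\kappa$, a large constant $t$, and $\delta=tn^{-1/3}$, both
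$$f_0(x)=1+\kappa(\tfrac12-x)\qquad\text{and}\qquad f_1(x)=f_0(x)+\kappa\delta\,\zeta\big((x-x_0)/\delta\big)$$
lie in $\mathcal M$ for large $n$. The centers $\theta_n(f_0)$ and $\theta_n(f_1)$ are $\kappa\zeta(0)t$ apart. By \eqref{eq:tail} and closeness in $\dBL$, there are $1$-Lipschitz functions $\varphi_n$ with values in $[0,1]$ such that
$$\E_{f_0}\varphi_n(T_n^*)\le2e^{-ct^3}+o(1),\qquad\E_{f_1}\varphi_n(T_n^*)\ge\tfrac12.$$
Since $\dTV(f_0,f_1)\le C\delta^2$, the two samples can be coupled to differ in at most $Ct^2n^{1/3}$ records with probability tending to one. Privacy then gives $\frac12\le2e^{CKt^2-ct^3}$ in the limit. This is false for large $t$.
\end{proof}

\end{document}
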